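\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\M}{{\cal M}}
\newcommand{\D}{{\cal D}}
\newcommand{\X}{{\cal X}}
\newcommand{\RID}{{\rm RID}}
\newcommand{\RrSD}{{\rm RrSD}}
\newcommand{\RSN}{{\rm RSN}}
\newcommand{\BL}{{\rm B}}
\newcommand{\Bin}{{\rm Bin}}

\begin{document}
\title{Optimal Bounds for Strongly Non-Adaptive\\ and Block Designs in Randomized Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Strongly Non-Adaptive and Block Designs}
\institute{}
\maketitle

\begin{abstract}
Bshouty, Haddad and Haddad-Zaknoon determined how many tests four particular random designs need to identify at most $d$ defective items out of $n$. We determine the optimum over two whole classes of designs.

When the tests are drawn independently from an \emph{arbitrary} distribution, the optimal number of tests for disjunctness, for fixed $d$ and failure probability $\delta$, is
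$$ed\ln n+\Phi^{-1}(1-\delta)\sqrt{e(e-1)d\ln n}+O(\ln\ln n).$$
For separability we find the exact constant of $\ln n$ for every $d$. It equals $e(d-1)$ for $d\ge4$. We also find the optimum when $d$ grows with $n$. This answers two open problems of Bshouty, Diab, Kawar and Shahla.

When the tests come in independent blocks of at most $b\le d\ln d$ tests, each block symmetric in the items, we give the optimal constant of $d\ln n$, as $d\to\infty$, as an explicit function of $b/d$. It decreases from $e$ to $1/\ln^22$.
\end{abstract}

\section{Introduction}
In \emph{group testing}, an unknown set $I\subseteq[n]$ of at most $d$ \emph{defective} items has to be found by tests. A \emph{test} is a set $A\subseteq[n]$. It is \emph{negative} if $A\cap I=\emptyset$ and \emph{positive} otherwise. A non-adaptive randomized algorithm draws its tests $A_1,\ldots,A_m$ in advance. We regard them as the rows of a random binary $m\times n$ matrix $M$, called a \emph{design}.

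Let $R(I)\supseteq I$ be the set of items that lie in no negative test. The matrix is \emph{$(n,I)$-disjunct} if $R(I)=I$. This is the condition under which the decoder that outputs $R(I)$, often called COMP, is correct. The matrix is \emph{$(n,I)$-separable} if no other set of at most $d$ items gives the same answers as $I$.

Four models were analyzed in~\cite{BHH}. In RID the entries are independent and equal $0$ with probability $p$. In RrSD the rows are independent uniform $r$-sets. In RsSD the columns are independent uniform vectors of weight $s$. In UTDq, each of several independent rounds throws the items independently into $q$ pools and tests every pool. We study two much larger models.
\begin{enumerate}
\item \emph{The strongly non-adaptive model} (RSN), proposed in~\cite{BDKS}. The rows are independent samples from any distribution $\D$ on the subsets of $[n]$, which may depend on all the parameters. This describes laboratories that follow the same rule and do not communicate. It contains RID and RrSD.
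\item \emph{The block model} $\BL(b)$. The matrix is a stack of independent random matrices, called \emph{blocks}. Each block has at most $b$ rows, and its distribution is invariant under permutations of the columns. Different blocks may have different distributions, and any dependence is allowed inside a block. RID and RrSD belong to $\BL(1)$, and UTDq belongs to $\BL(q)$.
\end{enumerate}

Let $0<\delta<1$. For a model $\M$, let $m^D_\M(n,d)$ be the least $m$ for which some design of $\M$ with $m$ rows is $(n,I)$-disjunct with probability at least $1-\delta$, for each $I$ with $|I|\le d$. Define $m_\M(n,d)$ in the same way for separability, which is the notion of success used in the analyses of~\cite{BDKS,BHH}. As in~\cite{BHH}, put
$$c_\M(d)=\lim_{n\to\infty}\frac{m_\M(n,d)}{\ln n},\qquad c^D_\M(d)=\lim_{n\to\infty}\frac{m^D_\M(n,d)}{\ln n},\qquad c_\M=\lim_{d\to\infty}\frac{c_\M(d)}{d}.$$
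Throughout, $\Phi$ is the standard normal distribution function, $z=\Phi^{-1}(1-\delta)$, and $h(u)=-u\ln u-(1-u)\ln(1-u)$.

\subsection{Old and New Results}
Bshouty, Haddad and Haddad-Zaknoon~\cite{BHH} proved that $c^D_\RID(d)=c^D_\RrSD(d)=ed$, with upper and lower bounds on the number of tests that differ by order $\sqrt{d\ln n}$. They also proved that $c_\M=1/\ln^22$ for RsSD and UTDq. The same two constants appear in work of Aldridge~\cite{A17} on Bernoulli designs, and of D'yachkov et al.~\cite{DVPS} and Johnson et al.~\cite{JAS} on constant and near-constant column weights. Tran and Scarlett~\cite{TS} recently attained $1/\ln^22$ with an explicit design, for a random defective set. All of these results concern specific designs.

For fixed $d$, the only published lower bound we know that covers all of RSN is the counting bound $d\ln n/\ln2$. For $d=n^\theta$, Coja-Oghlan et al.~\cite{CGHL} showed that every design needs $(1-o(1))\max\{\theta/\ln^22,(1-\theta)/\ln2\}\,d\ln n$ tests. M\'ezard and Toninelli~\cite{MT} bounded the \emph{expected} size of $R(I)$ for every design, with independent defectives. An expectation can be dominated by rare events, so their bound does not show that disjunctness fails with constant probability.

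For separability, Bshouty, Diab, Kawar and Shahla~\cite{BDKS} proved $c_\RID(d)\le ed-(e+1)/2+O(1/d)$. Their first open problem asks whether this is tight. Their third asks for a proof that rows of fixed weight about $n/d$ are optimal in the RSN model. The results of~\cite{BHH} place $c_\RID(d)$ between $e(d-1)$ and $ed$.

We prove the following.
\begin{itemize}
\item For fixed $d$, no row distribution improves on RID or RrSD for disjunctness by more than $O(\ln\ln n)$ tests (Theorem~\ref{T1}). In particular $c^D_\RSN(d)=ed$. The theorem also identifies the term of order $\sqrt{d\ln n}$.
\item We determine $c_\RSN(d)$ for every $d$ and show that RID attains it (Theorem~\ref{T2} and Table~\ref{tab}). It equals $e(d-1)$ for $d\ge4$, so the bound of~\cite{BDKS} is not tight.
\item As $d\to\infty$, RrSD with $r=\lfloor(n+1)/(d+1)\rfloor$ is asymptotically optimal in RSN, for all $n\ge2d$ and however small $\delta$ is (Theorem~\ref{T3}).
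\item As $d\to\infty$, the optimum in $\BL(b)$ is $(1+o(1))F(b/d)\,d\ln n$ for $b\le d\ln d$ and $n\ge d^2$ (Theorem~\ref{T4}), where
\begin{equation}\label{F}
F(\beta)=\begin{cases}
-\beta/\ln(1-\beta/e), & 0<\beta\le1,\\
-\beta/\ln(1-e^{-1/\beta}), & 1\le\beta\le1/\ln2,\\
1/\ln^22, & \beta\ge1/\ln2.
\end{cases}
\end{equation}
The constants $e$ and $1/\ln^22$ of~\cite{BHH} are the two ends of this curve.
\end{itemize}
We do not determine the optimum over all designs, a question raised in~\cite{DVPS}. Our lower bounds use the independence of the rows or of the blocks. In particular, they do not cover RsSD.

\begin{table}\centering
\begin{tabular}{|c||c|c|c||c|}\hline
$d$ & counting bound & upper bound of \cite{BDKS} & $c_\RSN(d)=c_\RID(d)$ & $c^D_\RSN(d)$\\ \hline\hline
2 & 2.885 & 3.476 & 3.147 & 5.437\\ \hline
3 & 4.328 & 6.237 & 5.443 & 8.155\\ \hline
4 & 5.771 & 8.972 & 8.155 & 10.873\\ \hline
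5 & 7.213 & 11.700 & 10.873 & 13.591\\ \hline
6 & 8.656 & 14.424 & 13.591 & 16.310\\ \hline
\end{tabular}
\medskip
\caption{Constants of $\ln n$ in the RSN model. The three middle columns concern separability.}\label{tab}
\end{table}

The standard tools we use are listed in the appendix. We also need the following simple facts. A test \emph{isolates} an item $x$ if it contains $x$ and no item of $I\setminus\{x\}$.

\begin{lemma}\label{basic}
(a) Adding tests preserves disjunctness and separability.
(b) If every item of $[n]$ is isolated by some test, then $M$ has both properties.
(c) If $|I|<d$, then separability implies disjunctness. Hence $m_\M(n,d)\ge m^D_\M(n,d-1)$.
\end{lemma}
\begin{proof}
Part (a) is clear. In (b), isolating the non-defective items gives $R(I)=I$, so any set with the same answers is contained in $I$. The tests that isolate the defective items force it to be all of $I$. In (c), if $x\in R(I)\setminus I$, then $I\cup\{x\}$ gives the same answers as $I$.\qed
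\end{proof}

\section{The RSN Model}
In this section and the next, $d$ and $\delta$ are fixed, $n\to\infty$, and implicit constants may depend on $d$ and $\delta$.

\begin{theorem}\label{T1}
For every $d\ge1$ and $0<\delta<1$,
$$m^D_\RSN(n,d)=ed\ln n+z\sqrt{e(e-1)d\ln n}+O(\ln\ln n).$$
The same formula holds for RID and RrSD. In particular, $c^D_\RSN(d)=ed$.
\end{theorem}

Lemma~\ref{U1} gives the upper bound. It sharpens the argument of~\cite{BHH}, which conditions on the number of negative tests. Lemma~\ref{L1} gives the lower bound for every row distribution. Put $\sigma=\sqrt{e-1}/e$, so that $\Bin(m,1/e)$ has variance $\sigma^2m$.

\begin{lemma}\label{U1}
Let $p=e^{-1/d}$ and $m=\lceil ed\ln n+z\sqrt{e(e-1)d\ln n}+2ed\ln\ln n\rceil$. Let $M$ be the RID design with parameter $p$, or the RrSD design with $r=\lceil(1-p)n\rceil$. For large $n$ and $|I|\le d$, the probability that $M$ is not $(n,I)$-disjunct is at most $\delta-m^{-1/2}$.
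\end{lemma}
\begin{proof}
In both designs a row is negative with probability at least $1/e-O(1/n)$. Condition on which rows are negative, and let $K$ be their number. Each of them independently contains a given non-defective item with probability at least $1-p$. So the conditional failure probability is at most $ne^{-K/d}$, and the failure probability is at most
$$\Pr[\Bin(m,1/e)<d\ln(nm)]+O(m/n)+1/m.$$
Since $\sqrt m=\sqrt{ed\ln n}+O(1)$, we have
$$m/e-z\sigma\sqrt m=d\ln(nm)+d\ln\ln n+O(1).$$
By Berry--Esseen, the first term is at most $\Phi(-z-\ln\ln n/\sqrt m)+O(m^{-1/2})$. This is at most $\delta-2m^{-1/2}$ for large $n$.\qed
\end{proof}

The lower bound rests on one observation. When $M$ is disjunct, the negative tests alone determine $I$, and because the rows are exchangeable their positions carry no information. The next lemma turns this into a change-of-measure inequality, in the style of the converse of Verd\'u and Han~\cite{VH}. Let $A$ denote a sample from $\D$, and put $q_I=\Pr[A\cap I=\emptyset]$.

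\begin{lemma}\label{kraft}
Let $M$ be an RSN design with $m$ rows. Let $w$ be a positive function on tests, let $\bar w=\E[w(A)]$, and define
$$S_I=\sum_{t:\ A_t\cap I=\emptyset}\ln\frac{\bar w}{q_I\,w(A_t)}.$$
Then, for every real $T$,
$$\sum_{I\subseteq[n]}\Pr[R(I)=I,\ S_I\le T]\le(m+1)e^T.$$
\end{lemma}
\begin{proof}
Let $\D'$ be the distribution $\D'(B)=\D(B)w(B)/\bar w$. We have $R(I)=I$ exactly when the negative tests, listed in order, form a tuple $(B_1,\ldots,B_k)$ with union $[n]\setminus I$. The probability that they form a given such tuple is
$$\binom mk(1-q_I)^{m-k}\prod_{i=1}^k\D(B_i)=\binom mkq_I^k(1-q_I)^{m-k}\,e^{S_I}\prod_{i=1}^k\D'(B_i),$$
where $S_I$ is evaluated on the tuple. If $S_I\le T$, this is at most $e^T\prod_i\D'(B_i)$. A tuple determines $I$, so for a fixed $k$ the sum over all $I$ and all their tuples is at most $e^T$. There are $m+1$ values of $k$.\qed
\end{proof}

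\begin{lemma}\label{L1}
Suppose an RSN design with $m$ rows is $(n,I)$-disjunct with probability at least $1-\delta$ for every $d$-set $I$. Then
$$m\ge ed\ln n+z\sqrt{e(e-1)d\ln n}-O(\ln\ln n).$$
\end{lemma}
\begin{proof}
By adding rows we may assume $m\ge\ln n$. Take $w\equiv1$. Then $S_I$ is distributed as $\Bin(m,q)\ln(1/q)$ with $q=q_I$, and $S_I=0$ if $q=0$. Its mean is $m\psi(q)$ and its variance is $mv(q)^2$, where
$$\psi(q)=q\ln(1/q),\qquad v(q)^2=q(1-q)\ln^2q\le1,\qquad v(1/e)=\sigma.$$
Let $T=m/e-z\sigma\sqrt m+\Delta$. We claim that for a suitable constant $\Delta$, for large $m$ and for every $q$,
\begin{equation}\label{tail}
\Pr[S_I>T]\le1-\delta-m^{-1/2}.
\end{equation}
Put $a=|q-1/e|$. Since $\psi''\le-1$, we have $\psi(q)\le1/e-a^2/2$. If $a\ge0.1$, Chebyshev's inequality gives $\Pr[S_I>T]=O(1/m)$. If $a<0.1$, then $|v(q)-\sigma|\le C_1a$ for an absolute constant $C_1$, and
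$$T-m\psi(q)\ge-zv(q)\sqrt m-C_1|z|a\sqrt m+\frac{ma^2}2+\Delta\ge-zv(q)\sqrt m+\Delta',$$
where $\Delta'=\Delta-C_1^2z^2/2$. For $\Delta'>0$, Berry--Esseen gives
$$\Pr[S_I>T]\le\Phi(z-\Delta'/\sqrt m)+C_2/\sqrt m$$
with $C_2$ absolute. Choosing $\Delta'=2(C_2+1)/\Phi'(z)$ proves (\ref{tail}).

By (\ref{tail}), every $d$-set satisfies $\Pr[R(I)=I,\ S_I\le T]\ge m^{-1/2}$. Lemma~\ref{kraft} now gives $\binom nd\le\sqrt m\,(m+1)e^T$, that is,
$$d\ln n\le m/e-z\sigma\sqrt m+O(\ln m).$$
We may assume $m\le ed\ln n+O(\sqrt{\ln n})$, since otherwise there is nothing to prove. The last display then forces $\sqrt m=\sqrt{ed\ln n}+O(1)$. Substituting this back gives the result.\qed
\end{proof}

\begin{remark}
The leading term does not require a single distribution. Suppose the rows are independent and form $s$ groups of sizes $m_1,\ldots,m_s$, identically distributed within each group. Let $K_i$ be the number of negative tests in group $i$, and let $q_{I,i}$ be the probability that a row of that group is negative. Fixing all the $K_i$ in the proof of Lemma~\ref{kraft} gives the same inequality for $S_I=\sum_iK_i\ln(1/q_{I,i})$, with $\prod_i(m_i+1)\le(1+m/s)^s$ in place of $m+1$. This $S_I$ has mean at most $m/e$ and variance at most $m$. Hence $m\ge(1-o(1))ed\ln n$ whenever $s=o(m)$.
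\end{remark}

\section{Separability in the RSN Model}
Put
$$g(u)=u^{1-1/d}\ln(1/u),\qquad\rho_d=\max_{0<u<1}\min\{g(u),h(u)\}.$$

\begin{theorem}\label{T2}
For every $d\ge1$ we have $c_\RSN(d)=c_\RID(d)=d/\rho_d$. For $d\ge4$ this equals $e(d-1)$, and more precisely
$$m_\RSN(n,d)=e(d-1)\ln n+z\sqrt{e(e-1)(d-1)\ln n}+O(\ln\ln n).$$
In particular, $c_\RSN=e$.
\end{theorem}

The function $g$ accounts for sets of size $d-1$, and $h$ for sets of size $d$. The second half of the next proof is the classical argument for exactly $d$ defectives~\cite{M78}.

\begin{lemma}\label{U2}
Fix $0<u<1$ and $\epsilon>0$, and let $M$ be the RID design with $p=u^{1/d}$. Then $M$ is $(n,I)$-separable with probability $1-o(1)$ in each of these cases:
\begin{enumerate}
\item $|I|<d$ and $m\,g(u)\ge(1+\epsilon)d\ln n$;
\item $|I|=d$ and $m\,h(u)\ge(1+\epsilon)d\ln n$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, with probability $1-o(1)$ there are $K\ge(1-o(1))mp^{d-1}$ negative tests. Since $p^{d-1}\ln(1/p)=g(u)/d$, we get $np^K\to0$, so all non-defective items are isolated with probability $1-o(1)$. The defective items are isolated except with probability $e^{-\Omega(m)}$. Now apply Lemma~\ref{basic}(b).

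In the second case, condition on the columns of $I$. Let $Q\subsetneq I$ have size $d-\ell$. Among the rows that miss $Q$, let $a_0$ be negative and $a_1$ be positive. With probability $1-o(1)$, for all such $Q$,
$$a_0=(1+o(1))mp^d,\qquad a_1=(1+o(1))mp^{d-\ell}(1-p^\ell).$$
There are $O(n^\ell)$ sets $J$ with $|J|\le d$ and $J\cap I=Q$. With $\theta=p^{|J\setminus I|}$, such a set gives the same answers as $I$ with probability
$$\theta^{a_0}(1-\theta)^{a_1}\le\exp\Bigl(-(a_0+a_1)\,h\bigl(\tfrac{a_0}{a_0+a_1}\bigr)\Bigr)=\exp\bigl(-(1+o(1))\,m\,p^{d-\ell}h(p^\ell)\bigr).$$
A union bound finishes the proof once we know that $p^{d-\ell}h(p^\ell)\ge(\ell/d)h(p^d)$.

Let $X_1,\ldots,X_d$ be the entries of one row in the columns of $I$, and let $Y$ be their OR. Then $p^{d-\ell}h(p^\ell)$ is the conditional entropy of $Y$ given $X_1,\ldots,X_{d-\ell}$. By the chain rule, this is the sum of the last $\ell$ of the $d$ mutual informations between $X_i$ and $(Y,X_1,\ldots,X_{i-1})$. By symmetry these are nondecreasing in $i$, and their sum is $h(p^d)$. The inequality follows.\qed
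\end{proof}

\begin{lemma}\label{L2}
Suppose an RSN design with $m$ rows is $(n,I)$-separable with probability at least $1-\delta$ for every $I$ with $|I|\le d$. Then $m\ge(1-o(1))\,d\ln n/\rho_d$.
\end{lemma}
\begin{proof}
Again assume $m\ge\ln n$. Fix $0<\epsilon<1/4$, and put $P=1-|A|/n$ and $u=\E[P^d]$. For $j\le d$, a uniformly random $j$-set misses a given test with probability between $P^j-O(1/n)$ and $P^j$.

\emph{Sets of size $d$.} The average of $q_I$ over the $d$-sets is at most $u$. By Markov's inequality, at least an $\epsilon/2$ fraction of them have $q_I\le u+\epsilon$. For each of these, with probability at least $1-\delta-o(1)$, the matrix is $(n,I)$-separable and at most $(u+2\epsilon)m$ tests are negative. In a fixed matrix, distinct sets for which it is separable have distinct sets of negative tests. Counting the possible sets of negative tests gives
\begin{equation}\label{count}
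d\ln n\le m\,h(\min\{u+2\epsilon,1/2\})+O_\epsilon(1).
\end{equation}
Since $\rho_1=\ln2$, this settles $d=1$. Assume now that $d\ge2$.

\emph{Sets of size $d-1$.} For these sets $M$ is disjunct with probability at least $1-\delta$, by Lemma~\ref{basic}(c). We use Lemma~\ref{kraft} with $w(A)=P^{d-1}+\epsilon$. Write $N_I$ for the indicator of $A\cap I=\emptyset$, and put
$$f_I=\E[\,w(A)-N_I-N_I\ln w(A)\,].$$
The integrand is nonnegative, because $w-1-\ln w\ge0$. Since $q_I\ln(\bar w/q_I)\le\bar w-q_I$, we have $\E[S_I]\le mf_I$. Also
$$\Var[S_I]\le m\,q_I\bigl(\ln(1/q_I)+\ln(2/\epsilon)\bigr)^2=O_\epsilon(m).$$
The average of $f_I$ over the $(d-1)$-sets is
$$\bar f=\epsilon-\E[P^{d-1}\ln(P^{d-1}+\epsilon)]+o(1)\le\tfrac{d-1}d\,\E[g(P^d)]+\epsilon+o(1),$$
which is less than $1$. So at least an $\epsilon/2$ fraction of these sets have $f_I\le\bar f+\epsilon$. For each of them, $S_I\le m(\bar f+2\epsilon)$ with probability $1-o(1)$. Lemma~\ref{kraft} gives $(d-1)\ln n\le m(\bar f+2\epsilon+o(1))$.

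With $a=1-1/d\ge1/2$ we have
$$g''(y)=-y^{a-2}\bigl(a(1-a)\ln(1/y)+2a-1\bigr)\le0.$$
So Jensen's inequality yields
\begin{equation}\label{disj}
d\ln n\le m\,(g(u)+6\epsilon+o(1)).
\end{equation}
Finally, $g$ decreases on $[1/2,1]$. Hence $\min\{g(u),h(\min\{u,1/2\})\}\le\rho_d$ for every $u$. Combine (\ref{count}) and (\ref{disj}), and let $\epsilon\to0$.\qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{T2}.}
The first statement follows from Lemmas~\ref{U2} and~\ref{L2}. Let $d\ge4$. The maximum of $g$ is $d/(e(d-1))\le4/(3e)<1/2$, attained at $u=e^{-d/(d-1)}$. At this point $h(u)\ge h(e^{-4/3})>1/2$. Therefore $d/\rho_d=e(d-1)$.

The refined lower bound follows from Lemma~\ref{basic}(c) and Lemma~\ref{L1}. For the upper bound, take the RID design of Lemma~\ref{U1} with $d-1$ in place of $d$. It has $p^d=u$. For $|I|<d$, some item fails to be isolated with probability at most $\delta-m^{-1/2}+e^{-\Omega(m)}\le\delta$. For $|I|=d$, the second case of Lemma~\ref{U2} applies, because $h(u)>g(u)$.\qed

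\section{The RSN Model with Many Defectives}
We now let $d$ grow and allow $\delta$ to be arbitrarily small. Put
$$\pi_r(n,j)=\frac rn\cdot\frac{\binom{n-r}j}{\binom{n-1}j},\qquad\pi(n,j)=\max_r\pi_r(n,j).$$
Thus $\pi_r(n,j)$ is the probability that a uniform $r$-set contains a given item and misses $j$ other given items.

\begin{theorem}\label{T3}
Fix $\delta_0<1$. As $d\to\infty$, uniformly for $n\ge2d$ and $0<\delta\le\delta_0$, both $m^D_\RSN(n,d)$ and $m_\RSN(n,d)$ are
$$(1+o(1))\frac{\ln(n/\delta)}{\pi(n,d)}.$$
RrSD with $r=\lfloor(n+1)/(d+1)\rfloor$ attains this. If $d=o(n)$, the value is $(1+o(1))\,ed\ln(n/\delta)$.
\end{theorem}

\begin{lemma}\label{pi}
For $1\le j\le n-2$, the maximum defining $\pi(n,j)$ is attained at $r=\lfloor(n+1)/(j+1)\rfloor$. Moreover,
$$\frac1{e(j+1)}\le\pi(n,j)\le\frac1{ej}+\frac1n,\qquad 1-\frac2{j+1}\le\frac{\pi(n,j+1)}{\pi(n,j)}\le1.$$
\end{lemma}
\begin{proof}
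The ratio $\pi_{r+1}/\pi_r=\frac{r+1}r\cdot\frac{n-r-j}{n-r}$ is at least $1$ exactly when $(r+1)(j+1)\le n+1$. This locates the maximum. An RID row of density $1/(j+1)$ is a mixture of uniform $r$-sets, which gives the lower bound on $\pi$. The upper bound follows from $\pi_r\le(r/n)e^{-j(r-1)/n}$. Finally,
$$\frac{\pi_r(n,j+1)}{\pi_r(n,j)}=1-\frac{r-1}{n-1-j},$$
and the maximizing $r$ has $r-1\le(n-j)/(j+1)$.\qed
\end{proof}

The next lemma shows that the union bound over the items is essentially tight for every row distribution. The idea is that success for $I\cup\{x\}$ makes $x$ the \emph{only} false survivor of $I$, so the events in the union bound become disjoint.

\begin{lemma}\label{L3}
Let $2\le d<n$. Suppose an RSN design with $m$ rows is $(n,I)$-disjunct with probability at least $1-\delta$ for every $I$ with $|I|\le d$. Then
$$\Bigl(\sqrt m+\sqrt{2\ln(2/\delta)}\Bigr)^2\ge\frac1{\pi(n,d-1)}\,\ln\frac{(n-d+1)(1-\delta)}{4\delta}.$$
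\end{lemma}
\begin{proof}
Call the left side $m'$, and draw a Poisson number of rows, with mean $m'$, from $\D$. Since $m'-m\ge\sqrt{2m'\ln(2/\delta)}$, there are fewer than $m$ rows with probability at most $\delta/2$. So in the new design every set of size at most $d$ fails with probability at most $2\delta$, and succeeds with probability at least $(1-\delta)/2$.

Let $|I|=d-1$, $x\notin I$ and $J=I\cup\{x\}$. Then $R(I)=J$ exactly when both of the following hold:
\begin{enumerate}
\item no row contains $x$ and misses $I$;
\item $R(J)=J$.
\end{enumerate}
The second event depends only on the rows that miss $J$. So the two events concern disjoint classes of tests, and they are independent by Poisson splitting. The first has probability $e^{-m'(q_I-q_J)}$. For different $x$, the events $R(I)=I\cup\{x\}$ are disjoint, and each is a failure for $I$. Hence
$$2\delta\ge\frac{1-\delta}2\sum_{x\notin I}e^{-m'(q_I-q_{I\cup\{x\}})}.$$
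Over a uniformly random pair $(I,x)$, the mean of $q_I-q_{I\cup\{x\}}$ is $\E[\pi_{|A|}(n,d-1)]\le\pi(n,d-1)$. Averaging over $I$ and applying Jensen's inequality gives
$$\frac{4\delta}{1-\delta}\ge(n-d+1)\,e^{-m'\pi(n,d-1)}.\qquad\qed$$
\end{proof}

\noindent\emph{Proof of Theorem~\ref{T3}.}
With the stated $r$, a row isolates any given item with probability at least $\pi(n,d)$. By the union bound and Lemma~\ref{basic}(b), $\lceil\ln(n/\delta)/\pi(n,d)\rceil$ rows give both properties.

For the lower bounds, use Lemma~\ref{L3} with $d$ for disjunctness, and with $d-1$ for separability. The logarithm on its right side is $(1-o(1))\ln(n/\delta)$. By Lemma~\ref{pi}, both $\pi(n,d-1)$ and $\pi(n,d-2)$ are $(1+o(1))\pi(n,d)$, and $\pi(n,d)\to0$. So $\ln(2/\delta)$ is negligible compared with the right side, and the bounds follow. If $d=o(n)$, Lemma~\ref{pi} gives $\pi(n,d)=(1+o(1))/(ed)$.\qed

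\section{The Block Model}
Recall $F$ from (\ref{F}).

\begin{theorem}\label{T4}
Fix $0<\delta<1$. As $d\to\infty$, uniformly for $n\ge d^2$ and $1\le b\le d\ln d$, both $m^D_{\BL(b)}(n,d)$ and $m_{\BL(b)}(n,d)$ are
$$(1+o(1))\,F(b/d)\,d\ln n.$$
\end{theorem}

So blocks of $o(d)$ tests cannot improve the constant $e$. Once $b\ge d/\ln2$, UTDq is optimal in this range. When $d=n^\theta$ with $\theta\le1/2$, the range allows designs made of only a bounded number of blocks.

Put $\Gamma(\beta)=\beta/F(\beta)$, $\Gamma(0)=0$ and $G=e^{-\Gamma}$. The properties of these functions that we need are in Lemma~\ref{G} in the appendix. The upper bound uses a transversal design in which only some of the pools are tested.

\begin{lemma}\label{U4}
Under the assumptions of Theorem~\ref{T4}, some design in $\BL(b)$ with $(1+o(1))F(b/d)\,d\ln n$ rows has both properties with probability at least $1-\delta$, for each $I$ with $|I|\le d$.
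\end{lemma}
\begin{proof}
Let $b'=\min\{b,\lfloor d/\ln2\rfloor\}$ and $q=\max\{d,b'\}$. In each block, throw the items independently and uniformly into $q$ pools, and test the first $b'$ pools. A block isolates a given item with probability at least
$$\tau=\frac{b'}q\Bigl(1-\frac1q\Bigr)^d=(1-O(1/d))\,(1-G(b'/d)).$$
Hence $-\ln(1-\tau)=(1+o(1))\Gamma(b'/d)$. By the union bound and Lemma~\ref{basic}(b), $\lceil-\ln(n/\delta)/\ln(1-\tau)\rceil$ blocks suffice. They contain $(1+o(1))F(b'/d)\,d\ln n$ rows, and $F(b'/d)=(1+o(1))F(b/d)$.\qed
\end{proof}

For the lower bound, we first bound the fraction of items that survive one block. We identify a column of a block with a subset of its rows. The bound on the mean uses Harris's inequality, as in~\cite{MT,A19,CGHL}. What we need in addition is control of the \emph{logarithm} of the fraction, for an arbitrary column distribution.

\begin{lemma}\label{block}
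There is a sequence $\epsilon_d\to0$ such that the following holds for all large $d$. Let $1\le b\le1.01\,d\ln d$, and let $\mu$ be a distribution on the subsets of $[b]$. Let $Y$ be the union of $d$ independent samples $X_1,\ldots,X_d$ from $\mu$, and put
$$W=\mu(\{x:x\subseteq Y\}),\qquad\xi=\ln(1/W).$$
Then
\begin{equation}\label{crude}
\Pr[W\le a]\le2^ba^d\qquad\mbox{for all }a>0.
\end{equation}
Moreover, there is a function $U\ge0$ of $Y$ such that
$$\Var[U]\le\E[U]\le(1+\epsilon_d)\Gamma(b/d),\qquad\E[(\xi-U)^+]\le\epsilon_d\,\Gamma(b/d).$$
\end{lemma}
\begin{proof}
The event $Y=y$ requires every $X_i\subseteq y$, so its probability is at most $\mu(\{x:x\subseteq y\})^d$. Summing over $y$ gives (\ref{crude}). Put $\lambda=b/d+d^{-1/2}$. Integrating (\ref{crude}) gives
\begin{equation}\label{excess}
\E[(\xi-\lambda)^+]\le2^be^{-d\lambda}/d\le e^{-\sqrt d}.
\end{equation}
Write $L=\ln d$ and $p_t=\mu(\{x:t\in x\})$. Note that $\Gamma(b/d)\ge b/(ed)\ge1/(ed)$.

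\medskip\noindent\emph{Case I: $b\le d/L$.}
Here $\lambda\to0$. Let $U=\min\{\xi,\lambda\}$. Then $0\le U\le1$, so $\Var[U]\le\E[U]$. Since $y/(1-e^{-y})$ is increasing, $U\le\frac\lambda{1-e^{-\lambda}}(1-W)$. Also
$$\E[1-W]\le\sum_tp_t(1-p_t)^d\le\frac b{ed}\le\Gamma(b/d).$$
Together with (\ref{excess}), this proves the claim.

\medskip\noindent\emph{Case II: $b>d/L$.}
We first discard the large tests and the heavy columns. Let $H=\{t:p_t>3L/d\}$. Then $\Pr[H\not\subseteq Y]\le b/d^3$. Let $\X=\{x:|x\setminus H|\le L^5\}$. Since $\E|X_1\setminus H|\le4L^2$, we have $\mu(\X)\ge1-4L^{-3}$.

Extend $X_1,X_2,\ldots$ to an infinite independent sequence. Let $N$ be an independent Poisson variable with mean $d'=d(1-L^{-3})$. By Chebyshev's inequality, $\Pr[N>d]\le L^6/d$. Call $x\in\X$ \emph{present} if it occurs among $X_1,\ldots,X_N$. These events are independent, with probabilities $1-e^{-d'\mu(x)}$. Let $Y'$ be the union of the present columns, and put
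$$W'=\mu(\{x\in\X:x\setminus H\subseteq Y'\}).$$
If $N\le d$ and $H\subseteq Y$, then $W\ge W'$.

Put $\ell_t=d'\mu(\{x\in\X:t\in x\})$. The event $t\in Y'$ is increasing and has probability $1-e^{-\ell_t}$. For $x\in\X$ with $\mu(x)>0$, Harris's inequality and Lemma~\ref{G}(c) give
$$\Pr[x\setminus H\subseteq Y']\ge\prod_{t\in x\setminus H}(1-e^{-\ell_t})\ge G\Bigl(\sum_{t\in x\setminus H}\frac1{\ell_t}\Bigr).$$
Moreover $\sum_{x\in\X}\mu(x)\sum_{t\in x\setminus H}1/\ell_t\le b/d'$, because each $t$ contributes at most $1/d'$. By Jensen's inequality and Lemma~\ref{G}(b),
$$\E[W']\ge\mu(\X)\,G\Bigl(\frac b{d'\mu(\X)}\Bigr)\ge\exp\bigl(-\Gamma(b/d)-O(L^{-2})\bigr).$$
Since $\Gamma(b/d)\le1.01L\ln^22<0.486L$, we have $\E[W']\ge d^{-0.49}$ for large $d$.

Changing whether one column $x\in\X$ is present changes $W'$ by at most $\sum_{t\in x\setminus H}p_t\le3L^6/d$. The probabilities of being present sum to at most $d$. So the Efron--Stein inequality gives $\Var[W']\le9L^{12}/d$, and Chebyshev's inequality gives
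$$\Pr\bigl[W'<(1-L^{-2})\E[W']\bigr]\le9L^{16}d^{-0.02}.$$
Hence there is a constant $U=\Gamma(b/d)+O(L^{-2})$ with $\Pr[\xi>U]\le d^{-0.01}$ for large $d$. By (\ref{excess}),
$$\E[(\xi-U)^+]\le\lambda d^{-0.01}+e^{-\sqrt d}=O(L^{-2}).$$
Since $\Gamma(b/d)\ge1/(eL)$ in this case, the claim follows.\qed
\end{proof}

\begin{lemma}\label{L4}
Fix $0<\eta<1$. Let $n\ge d^2$ and $b\le1.01\,d\ln d$. Let $M$ be a design in $\BL(b)$ with $m\le(1-\eta)F(b/d)\,d\ln n$ rows, and let $|I|=d$. Then the probability that $M$ is $(n,I)$-disjunct tends to $0$ as $d\to\infty$, uniformly in $n$, $b$ and the design.
\end{lemma}
\begin{proof}
Let block $j$ have $b_j$ rows. Condition on the multiset of columns of every block, and let $\mu_j$ be the empirical distribution of the columns of block $j$. The blocks are now independent, uniformly random arrangements of their columns.

The columns of $I$ in block $j$ are a sample of size $d$ without replacement. We generate it by sampling $d$ times with replacement, completing the distinct draws to $d$ draws at random, and assigning them to $I$ in random order. Let $W_j$, $\xi_j$ and $U_j$ be the variables of Lemma~\ref{block} for the sample with replacement. They are independent for different $j$. Let $V_j$ be the fraction of non-defective items that lie in no negative test of block $j$. Then
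$$V_j\ge\frac{nW_j-d}{n-d}=W_j\Bigl(1-\frac{d(1-W_j)}{(n-d)W_j}\Bigr).$$
By (\ref{crude}), $\Pr[W_j<d^{1.1}/n]\le(d^{1.81}/n)^d\le n^{-0.09d}$. There are at most $ed\ln n$ blocks, so with probability $1-o(1)$ every $W_j$ is at least $d^{1.1}/n$. In that case
\begin{equation}\label{V}
\ln(1/V_j)\le\xi_j+4d^{-0.1}(1-W_j)\le(1+4d^{-0.1})\,\xi_j\qquad\mbox{for all }j.
\end{equation}

Since $F$ is nonincreasing,
$$\sum_j\Gamma(b_j/d)\le\frac m{dF(b/d)}\le(1-\eta)\ln n.$$
Apply Chebyshev's inequality to $\sum_jU_j$ and Markov's inequality to $\sum_j(\xi_j-U_j)^+$. By Lemma~\ref{block}, with probability $1-o(1)$ we have $\sum_j\xi_j\le(1-\eta/2)\ln n$. Together with (\ref{V}), this gives $\prod_jV_j\ge n^{-1+\eta/3}$ for large $d$.

Finally, condition on the samples as well. The sets of non-defective items that survive the individual blocks are independent, uniformly random subsets of $[n]\setminus I$, of sizes $(n-d)V_j$. Their intersection is $R(I)\setminus I$. Its size $Z$ has conditional mean $(n-d)\prod_jV_j\ge n^{\eta/3}/2$. The indicators of two distinct items are nonpositively correlated, so $\Var[Z]\le\E[Z]$. Hence $Z=0$ with conditional probability at most $2n^{-\eta/3}$.\qed
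\end{proof}

\noindent\emph{Proof of Theorem~\ref{T4}.}
Lemma~\ref{U4} gives both upper bounds, and Lemma~\ref{L4} gives the lower bound for disjunctness. For separability, use Lemma~\ref{basic}(c) and apply Lemma~\ref{L4} with $d-1$. This is allowed because $d\ln d\le1.01(d-1)\ln(d-1)$ for large $d$. By Lemma~\ref{G}(a), $F(b/(d-1))=(1+o(1))F(b/d)$.\qed

\appendix
\section{Preliminaries}
Besides the inequalities of Markov, Chebyshev and Jensen, we use the following standard facts; see~\cite{BLM,Fe}.
\begin{itemize}
\item \textbf{Berry--Esseen.} For $0<q<1$ and every real $t$, with an absolute implicit constant,
$$\Pr\bigl[\Bin(m,q)\le mq+t\sqrt{mq(1-q)}\bigr]=\Phi(t)+O\bigl(1/\sqrt{mq(1-q)}\bigr).$$
\item \textbf{Poisson sampling.} If $N$ is Poisson with mean $\nu$, then $\Pr[N\le\nu-t]\le e^{-t^2/(2\nu)}$ for $t\ge0$. Among $N$ independent samples from a finite distribution $\mu$, the multiplicities of the values $x$ are independent Poisson variables with means $\nu\mu(x)$.
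\item \textbf{Harris.} For increasing events determined by independent indicators, the probability of the intersection is at least the product of the probabilities.
\item \textbf{Efron--Stein.} Let $f$ be a function of independent indicators with means $\theta_i$. If changing one indicator changes $f$ by at most $a$, then $\Var[f]\le a^2\sum_i\theta_i$.
\item \textbf{Binomial sums.} For $u\ge0$, $\sum_{k\le um}\binom mk\le e^{m\,h(\min\{u,1/2\})}$.
\end{itemize}

By (\ref{F}), the function $G(y)$ equals $1-y/e$ on $[0,1]$, equals $1-e^{-1/y}$ on $[1,1/\ln2]$, and equals $e^{-y\ln^22}$ for $y\ge1/\ln2$.

\begin{lemma}\label{G}
\begin{enumerate}
\item[(a)] $F$ is uniformly continuous and nonincreasing, with $F(0+)=e$ and $F\ge1/\ln^22$.
\item[(b)] $G$ is decreasing and convex, and $\Gamma$ is $1$-Lipschitz.
\item[(c)] For all positive $\ell_1,\ldots,\ell_k$, $\ \prod_t(1-e^{-\ell_t})\ge G(\sum_t1/\ell_t)$.
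\end{enumerate}
\end{lemma}
\begin{proof}
The derivative of $\phi(u)=\ln u\ln(1-u)$ has the sign of $(1-u)\ln(1-u)-u\ln u$. This expression is strictly concave on $(0,1/2)$ and vanishes at both ends, so it is positive there. Thus $\phi$ increases on $(0,1/2]$, and by symmetry $\phi\le\ln^22$ on $(0,1)$.

(a) On $(0,1]$, the function $1/F(y)=-\ln(1-y/e)/y$ increases from $1/e$, as its power series shows. On $[1,1/\ln2]$ we have $1/F(y)=\phi(e^{-1/y})$, which increases to $\ln^22$. The pieces agree at the endpoints, and $F$ is constant afterwards.

(b) Each piece of $G$ is decreasing and convex. For the middle piece, $G''(y)=e^{-1/y}(2y-1)/y^4>0$. The one-sided derivatives agree: both are $-1/e$ at $y=1$, and both are $-(\ln^22)/2$ at $y=1/\ln2$. On $[0,1/\ln2]$ we have $\Gamma'=-G'/G\le2/e$, and afterwards $\Gamma'=\ln^22$.

(c) For every $y>0$ we have $1-e^{-1/y}\ge G(y)$. For $y\le1$ this follows from $e^{-1/y}\le y/e$. On the middle interval it is an equality. For $y\ge1/\ln2$ it follows from $\phi\le\ln^22$. By (a), $\Gamma(y)/y$ is nondecreasing, so $\sum_t\Gamma(y_t)\le\Gamma(\sum_ty_t)$. Take $y_t=1/\ell_t$.\qed
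\end{proof}

\end{document}
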